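# A Maximal Inequality with Running Centering and Its Application to the Almost Sure Fluctuations of Suprema of Bounded Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_n$ be the supremum of the sums of $n$ i.i.d. observations over a countable, uniformly bounded class of centered functions. We prove a maximal inequality for $Z_k-\mathbb EZ_k$, $k\le n$. It gives the worst-case almost sure order of $Z_n-\mathbb EZ_n$ under a regular sublinear bound on $\mathbb EZ_n$. If $\mathbb EZ_n=O(n^\alpha)$ with $1/2<\alpha<1$, this order is $\sqrt n\,(\log n)^{1-1/(2\alpha)}$. If $\mathbb EZ_n=o(n)$, the fluctuations are $o(\sqrt{n\log n})$, and no better bound holds in general. We also characterize the regular growth bounds under which every such class satisfies the upper half of the law of the iterated logarithm.

***Une inégalité maximale à centrage variable et son application aux fluctuations presque sûres des maxima de processus empiriques bornés***

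**Résumé.** *Soit $Z_n$ le supremum des sommes de $n$ observations i.i.d. sur une classe dénombrable et uniformément bornée de fonctions centrées. Une inégalité maximale nous donne l'ordre presque sûr de $Z_n-\mathbb EZ_n$ dans le pire cas, lorsque $\mathbb EZ_n$ admet un majorant régulier et sous-linéaire. Pour le majorant $n^\alpha$, $1/2<\alpha<1$, cet ordre est $\sqrt n\,(\log n)^{1-1/(2\alpha)}$.*

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random variables with common law $P$ on a Polish space. By a *class* we mean a nonempty countable set $\mathcal F$ of measurable functions with $|f|\le1$ and $Pf:=\int f\,dP=0$. We write
$$S_k(f)=\sum_{i=1}^kf(X_i),\qquad Z_k=\sup_{f\in\mathcal F}S_k(f),\qquad \sigma^2=\sup_{f\in\mathcal F}Pf^2 .$$
Suprema of absolute values correspond to symmetric classes, $\mathcal F=-\mathcal F$.

Bousquet's form [2] of Talagrand's inequality [10] shows that, at a fixed time $n$, the variable $Z_n-\mathbb EZ_n$ obeys Bennett's bound for a sum with variance $n\sigma^2+2\mathbb EZ_n$. For a sum, Bennett's bound also holds for the running maximum, and it yields the upper half of the law of the iterated logarithm. We ask whether the analogy extends this far. *How large is $\max_{k\le n}(Z_k-\mathbb EZ_k)$, and does $Z_n-\mathbb EZ_n$ obey the law of the iterated logarithm?*

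The known maximal inequalities keep the centering fixed over a block of times. This is the case for Doob's inequality, as used by Einmahl and Li [4], and for the time-uniform bounds of Manole and Ramdas [8]. With geometric blocks the resulting error is proportional to $\mathbb EZ_n$, so it hides the fluctuations once $\mathbb EZ_n$ is much larger than $\sqrt{n\log\log n}$. A union bound over all times keeps the exact centering and gives $O(\sqrt{n\log n})$. We show that for means of order $n^\alpha$, $1/2<\alpha<1$, the worst case lies strictly between $\sqrt{n\log\log n}$ and $\sqrt{n\log n}$.

The sequence $(Z_k)$ is a submartingale with $Z_0=0$. Also, $(k-1)Z_k$ is at most the sum of the $k$ suprema obtained by deleting one observation, which is condition (3) of [2]. Hence
$$0\le \mathbb EZ_r\le \mathbb EZ_n\le\frac nr\,\mathbb EZ_r\qquad(1\le r\le n).\tag{1}$$

## 2. Main Results

Our first result is a maximal inequality in which each $Z_k$ is centered at its own mean.

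**THEOREM 2.1.** – *There is an absolute constant $K$ such that the following holds for every class. Let $1\le r\le n$ be integers, let $y\ge1$ and $0<x\le y$, and let*
$$\Delta\ge\sqrt{n/r}\,\big(\mathbb EZ_r+y\big).$$
*Then, for either choice of sign,*
$$\mathbb P\Big[\max_{k\le n}\pm(Z_k-\mathbb EZ_k)>\sigma\sqrt{2nx}+K\Delta\Big]\le e^{-x}+\Big(1+\frac{\mathbb EZ_n}{\Delta}\Big)e^{-y}.$$

The factor $\mathbb EZ_n/\Delta$ is the cost of the moving centering. It is absorbed by increasing $y$, which leaves the Gaussian term $\sigma\sqrt{2nx}$ unchanged. The auxiliary sample size $r$ is free, and in our application it is $O(\log^2n)$.

We call $m:[1,\infty)\to[1,\infty)$ a *profile* if $m(1)=1$ and

- $\ell(t):=m(t)/\sqrt t$ is nondecreasing and tends to infinity;
- $m(t)/t$ is nonincreasing and tends to zero.

A profile is a continuous increasing bijection, and $\sqrt t\le m(t)\le t$. We set
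$$L(n)=1+\log\ell(n),\qquad \rho(n)=\ell\big(m^{-1}(L(n))\big).$$

**THEOREM 2.2.** – *Let $m$ be a profile. If a class satisfies $\mathbb EZ_n\le m(n)$ for all $n$, then almost surely, as $n\to\infty$,*
$$|Z_n-\mathbb EZ_n|\le(\sigma+o(1))\sqrt{2n\log\log n}+9K\sqrt n\,\rho(n).$$

The first term is attained by a single function. The next theorem shows that the second is also attained, up to an absolute constant, for every profile.

**THEOREM 2.3.** – *Let $m$ be a profile, $I$ an infinite set of positive integers and $\sigma_0>0$. There exist a law $P$, a symmetric class and an infinite set $J\subset I$ such that $\sigma\le\sigma_0$, $\mathbb EZ_n\le m(n)$ for all $n$, and almost surely*
$$\max_{n/2\le k\le n}(Z_k-\mathbb EZ_k)\ge\frac1{60}\sqrt n\,\rho(n)\qquad\text{for all large }n\in J .$$
*In this example $Z_n$ is the norm of a sum of bounded, symmetric, i.i.d. random vectors in $c_0$.*

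Together the two theorems answer our question.

**COROLLARY 2.4.** – *The statements below about $Z_n-\mathbb EZ_n$ are understood almost surely.*

*(a) Let $1/2<\alpha<1$. Every class with $\mathbb EZ_n=O(n^\alpha)$ satisfies*
$$\limsup_{n\to\infty}\frac{|Z_n-\mathbb EZ_n|}{\sqrt n\,(\log n)^{1-1/(2\alpha)}}<\infty,$$
*and for some such class this upper limit is positive.*

*(b) Let $m$ be a profile. The bound*
$$\limsup_{n\to\infty}\frac{|Z_n-\mathbb EZ_n|}{\sqrt{2n\log\log n}}\le\sigma\tag{2}$$
*holds for all laws and classes with $\mathbb EZ_n=O(m(n))$ if and only if $\rho(n)=o(\sqrt{\log\log n})$. The upper limit is finite for all of them if and only if $\rho(n)=O(\sqrt{\log\log n})$.*

*(c) Every class with $\mathbb EZ_n=o(n)$ satisfies $Z_n-\mathbb EZ_n=o(\sqrt{n\log n})$. For every positive sequence $\epsilon_n\to0$, some such class satisfies $\limsup\,(Z_n-\mathbb EZ_n)/(\epsilon_n\sqrt{n\log n})=\infty$.*

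The closest earlier results that we know of concern the uncentered norm of a sum in a separable Banach space. With $\beta=\limsup\mathbb EZ_n/\sqrt{2n\log\log n}$, de Acosta, Kuelbs and Ledoux [1] showed that $\limsup Z_n/\sqrt{2n\log\log n}$ lies between $\max(\sigma,\beta)$ and $\sigma+\beta$. Einmahl and Li [4] extended this to weaker moment conditions and other normalizations; see also [7, Chapter 8]. These results do not describe fluctuations of smaller order than the mean. Fractional powers of the logarithm occur in a different setting, that of the largest eigenvalues of GUE minors, in work of Paquette and Zeitouni [9].

The criterion in (b) involves $\ell$ composed with itself, which puts the threshold in an unusual place. Write $\log_j$ and $\exp_j$ for the $j$-fold iterates. For every $j\ge1$, the bound (2) holds when $\ell(t)=\exp_j((\log_{j+1}t)^2)$ for large $t$. The upper limit can be infinite when $\ell(t)=\exp_j((\log_jt)^{1/2})$ for large $t$. Both claims are checked in the Appendix.

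As an example, let $P$ be any law on $[0,1]^d$ and $P_n$ its empirical measure. By Kantorovich duality, $nW_1(P_n,P)$ is a constant multiple of some $Z_n$. Its mean is $O(\sqrt n\log n)$ for $d=2$ and $O(n^{1-1/d})$ for $d\ge3$ [5]. So (2) holds in the plane, and for $d\ge3$
$$W_1(P_n,P)-\mathbb EW_1(P_n,P)=O\big(n^{-1/2}(\log n)^{(d-2)/(2d-2)}\big)\quad\text{a.s.}$$
We do not claim optimality for this particular class.

## 3. Sketch of the proofs

We split each function of the class into a point of a finite net and a remainder. The supremum over the net has so small a mean that it needs no centering. The remainder has so small a variance that we can afford a union bound over many blocks of times. Both estimates come from the single number $\mathbb EZ_r$. Complete proofs are in the Appendix.

We start from two known bounds.

**LEMMA 3.1.** – *Let $v=n\sigma^2+2\mathbb EZ_n$. For all $x>0$,*
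$$\mathbb P\Big[\max_{k\le n}Z_k>\mathbb EZ_n+\sqrt{2vx}+\frac x3\Big]\le e^{-x},\tag{3}$$
$$\mathbb P\big[Z_n<\mathbb EZ_n-\sqrt{2vx}-2x\big]\le e^{-x}.\tag{4}$$

Inequality (3) follows from Bousquet's bound $\log\mathbb Ee^{\lambda(Z_n-\mathbb EZ_n)}\le v(e^\lambda-1-\lambda)$, $\lambda\ge0$ [2, Theorems 2.1 and 2.3], with Doob's inequality in place of Markov's. Inequality (4) follows from the bound $\mathbb P[Z_n\le\mathbb EZ_n-t]\le\exp(-t^2/(2v+2t))$ of Klein and Rio [6, Theorem 1.2(c)].

Cutting time into blocks on which the mean varies little gives a first estimate.

**LEMMA 3.2.** – *With $v$ as above, if $y>0$ and $D\ge\max(y,\sqrt{vy})$, then*
$$\mathbb P\Big[\max_{k\le n}|Z_k-\mathbb EZ_k|>7D\Big]\le3\Big(1+\frac{\mathbb EZ_n}D\Big)e^{-y}.$$

When $\mathbb EZ_n$ has order $n^\alpha$ with $\alpha>1/2$, this alone gives only $\sqrt{n\log n}$. The gain comes from the next lemma, which bounds a maximum at a large sample size by the same maximum at a small one.

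**LEMMA 3.3.** – *For a finite class $T$, integers $r,q\ge1$ and either sign,*
$$\mathbb E\max_{g\in T}\pm S_{rq}(g)\le3\sqrt q\,\Big(\mathbb E\max_{g\in T}S_r(g)+\log|T|\Big).$$

The proof applies Lindeberg's replacement method to a soft maximum, as in Chatterjee [3]. Giving up a constant factor makes each replacement monotone, so there is no remainder term. Combining the lemma with Sudakov's minoration produces the net.

**LEMMA 3.4.** – *There is an absolute constant $K_0$ with the following property. If $b\ge\mathbb EZ_r+1$, there is a finite set $T\subset\mathcal F$ such that each $f\in\mathcal F$ is within $L^2(P)$-distance $K_0\sqrt{b/r}$ of $T$, and*
$$\mathbb E\max_{g\in T}\pm S_n(g)\le9b\sqrt{n/r}\qquad\text{for all }n\ge r.$$

The entropy estimate behind this lemma is a variant of Talagrand's minoration for Rademacher processes [7, Chapter 4]. The use of such nets for the law of the iterated logarithm goes back to Ledoux and Talagrand [7, Chapter 8].

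*Theorems 2.1 and 2.2.* – We apply (3) to the net and Lemma 3.2 to the remainder. For the almost sure bound we take $x$ close to $\log\log n$, put $y=x+L(n)$, and choose $r$ with $m(r)$ close to $y$.

*Theorem 2.3.* – At a given scale $n$ we build about $\sqrt{\ell(n)}$ subclasses. The supremum over each is a nearly deterministic ramp plus the modulus of a random walk. The ramps take turns at being the largest, so between times $n/2$ and $n$ the centered supremum follows each walk in turn.

All the walks move on one common rare event, with independent signs. This keeps the mean below $m$ at small sample sizes. We choose the probability $p$ of this event as large as that constraint allows, and the largest walk then has size $\sqrt{npL(n)}=\sqrt n\,\rho(n)$. Finally we combine widely separated scales.

## Appendix: Detailed Proofs

**Proof of Lemma 3.2.** – Partition $\{1,\dots,n\}$ according to the value of $\lfloor\mathbb EZ_k/D\rfloor$. By (1), this gives at most $1+\mathbb EZ_n/D$ intervals $[a,b]$, each with $\mathbb EZ_b-\mathbb EZ_a<D$. The variance factors at times $a$ and $b$ are at most $v$.

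Fix one interval. Let $f^*$ be the first function, in some enumeration of $\mathcal F$, with $S_a(f^*)\ge Z_a-D/2$. Each of the following fails with probability at most $e^{-y}$:
$$\max_{k\le b}Z_k\le\mathbb EZ_b+2D,\qquad Z_a\ge\mathbb EZ_a-\tfrac72D,\qquad\min_{a\le k\le b}\big(S_k(f^*)-S_a(f^*)\big)\ge-2D .$$
The first two follow from (3) and (4). For the third, condition on $X_1,\dots,X_a$ and apply (3) to the class $\{-f^*\}$ and the later observations.

When all three hold, every $k\in[a,b]$ satisfies $Z_k\le\mathbb EZ_k+3D$ and
$$Z_k\ge S_k(f^*)\ge\mathbb EZ_a-6D\ge\mathbb EZ_k-7D .$$
A union bound over the intervals ends the proof. □

**Proof of Lemma 3.3.** – For $z\in\mathbb R^T$ let $\Phi(z)=\log\sum_ge^{z_g}$. Consider the random vectors
$$V=(g(X_1))_{g\in T},\qquad Y=\Big(\pm\frac{S_q(g)}{3\sqrt q}\Big)_{g\in T}.$$
We claim that
$$\mathbb E\Phi(z+Y)\le\mathbb E\Phi(z+V)\qquad\text{for all }z.\tag{5}$$

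Fix $z$ and put $w_g=e^{z_g-\Phi(z)}$. Define the functions $\bar g=\sum_gw_gg$, $u_g=g-\bar g$ and $s=\sum_gw_gu_g^2$. We have $P\bar g=Pu_g=0$. Pointwise, $|u_g|\le2$, $\sum_gw_gu_g=0$ and $0\le s\le1$.

Since $e^u\ge1+u+u^2/4$ for $u\ge-2$, and $\log(1+s/4)\ge s/5$ on $[0,1]$,
$$\mathbb E\Phi(z+V)-\Phi(z)=P\log\sum_gw_ge^{u_g}\ge P\log(1+s/4)\ge Ps/5 .$$

Next we use $e^u\le1+u+u^2$ for $u\le1$ twice, noting that $Pu_g^2/9\le4/9$:
$$\mathbb E\exp\Big(\pm\frac{S_q(u_g)}{3\sqrt q}\Big)\le\Big(1+\frac{Pu_g^2}{9q}\Big)^q\le e^{Pu_g^2/9}\le1+\frac{Pu_g^2}6 .$$
By Jensen's inequality,
$$\mathbb E\Phi(z+Y)-\Phi(z)=\mathbb E\log\sum_gw_g\exp\Big(\pm\frac{S_q(u_g)}{3\sqrt q}\Big)\le\log(1+Ps/6)\le Ps/6 .$$
This proves (5).

Take a sum of $r$ independent copies of $Y$, and replace them one at a time by independent copies of $V$. Applying (5) conditionally on the other summands gives
$$\mathbb E\Phi\Big(\Big(\pm\frac{S_{rq}(g)}{3\sqrt q}\Big)_g\Big)\le\mathbb E\Phi\big((S_r(g))_g\big).$$
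The lemma follows from $\max_gz_g\le\Phi(z)\le\max_gz_g+\log|T|$. □

**Proof of Lemma 3.4.** – Sudakov's minoration [7, Theorem 3.18] provides an absolute constant $\kappa>0$ such that $\mathbb E\max_{g\in T}G_g\ge\kappa\epsilon\sqrt{\log|T|}$ whenever $(G_g)_{g\in T}$ is a centered Gaussian vector whose coordinates are at mutual $L^2$-distances at least $\epsilon$. Put $K_0=10/\kappa$ and $\epsilon=K_0\sqrt{b/r}$.

Suppose that $T\subset\mathcal F$ has $\lceil e^b\rceil$ elements at mutual distances greater than $\epsilon$. Since $b\ge1$, we have $b\le\log|T|\le2b$. Lemma 3.3 gives
$$\mathbb E\max_{g\in T}\frac{S_{rq}(g)}{\sqrt{rq}}\le\frac{9b}{\sqrt r}.$$
Let $q\to\infty$. By the central limit theorem and the boundedness of second moments, the left side tends to $\mathbb E\max_gG_g$, where $G$ is centered Gaussian with covariance $P(gg')$. This limit is at least $\kappa\epsilon\sqrt b=10b/\sqrt r$, a contradiction.

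So a maximal subset $T$ with mutual distances greater than $\epsilon$ satisfies $\log|T|\le b$, and it is an $\epsilon$-net. For $n\ge r$ take $q=\lceil n/r\rceil\le2n/r$. By (1) for the class $\pm T$ and by Lemma 3.3,
$$\mathbb E\max_{g\in T}\pm S_n(g)\le3\sqrt{2n/r}\cdot2b\le9b\sqrt{n/r}.\qquad\square$$

**Proof of Theorem 2.1.** – Put $b=\Delta\sqrt{r/n}$, so that $b\ge\mathbb EZ_r+y$. Using (1), we have
$$x\le y\le b\le\Delta,\qquad y\,\mathbb EZ_n\le\frac nr\,b^2=\Delta^2 .\tag{6}$$
Let $T$ be given by Lemma 3.4, and let $\pi f$ be a point of $T$ nearest to $f$. Define
$$W_k^\pm=\max_{g\in T}\pm S_k(g),\qquad\tilde Z_k=\sup_{f\in\mathcal F}S_k\Big(\frac{f-\pi f}2\Big).$$
For $k\le n$ we have
$$2\tilde Z_k-W_k^-\le Z_k\le2\tilde Z_k+W_k^+,\qquad\mathbb EW_k^\pm\le9\Delta .\tag{7}$$
It follows that
$$\pm(Z_k-\mathbb EZ_k)\le2|\tilde Z_k-\mathbb E\tilde Z_k|+W_k^\pm+9\Delta .\tag{8}$$

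By (3) and (6), with probability at least $1-e^{-x}$,
$$\max_{k\le n}W_k^\pm\le9\Delta+\sqrt{2x(n\sigma^2+18\Delta)}+\frac x3\le\sigma\sqrt{2nx}+16\Delta .\tag{9}$$

The functions $(f-\pi f)/2$ form a class with variances at most $K_0^2b/(4r)$. By (7), $2\mathbb E\tilde Z_n\le\mathbb EZ_n+9\Delta$. Hence (6) shows that the variance factor $\tilde v$ of this class satisfies
$$\tilde vy\le(K_0^2/4+10)\Delta^2 .$$
Let $K_1=\sqrt{3(K_0^2/4+10)}$, which exceeds $5$. We may apply Lemma 3.2 to this class with $3y$ in place of $y$ and $D=K_1\Delta$. Since $\mathbb E\tilde Z_n/D\le1+\mathbb EZ_n/\Delta$ and $6e^{-2y}\le1$, we obtain
$$\mathbb P\Big[\max_{k\le n}|\tilde Z_k-\mathbb E\tilde Z_k|>7K_1\Delta\Big]\le3\Big(2+\frac{\mathbb EZ_n}\Delta\Big)e^{-3y}\le\Big(1+\frac{\mathbb EZ_n}\Delta\Big)e^{-y}.$$
Together with (8) and (9), this proves the theorem with $K=14K_1+25$. □

**Proof of Theorem 2.2.** – For $y\ge1$ let
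$$\gamma(y)=\ell(m^{-1}(y))=\frac y{\sqrt{m^{-1}(y)}},$$
so that $\rho(n)=\gamma(L(n))$. The function $\gamma\ge1$ is nondecreasing and $\gamma(y)/y$ is nonincreasing, so $\gamma$ is subadditive. Moreover $\gamma(y)^2/y=m(t)/t$ at $t=m^{-1}(y)$, so $\gamma(y)=o(\sqrt y)$.

Fix $\theta\in(1,2]$. For large $n$ put
$$x=\theta\log\log n,\qquad y=x+L(n),\qquad t=m^{-1}(y),\qquad r=\lfloor t\rfloor .$$
Since $y=O(\log n)$, we have $t/2\le r\le t\le y^2\le n$. Also $\mathbb EZ_r\le m(t)=y$. So Theorem 2.1 applies with $\Delta=3\sqrt n\,\gamma(y)$, and
$$\Big(1+\frac{\mathbb EZ_n}\Delta\Big)e^{-y}\le2\ell(n)e^{-L(n)}e^{-x}\le e^{-x}.$$
Therefore, with probability at least $1-4(\log n)^{-\theta}$,
$$\max_{k\le n}|Z_k-\mathbb EZ_k|\le\sigma\sqrt{2\theta n\log\log n}+3K\sqrt n\,\big(\gamma(\theta\log\log n)+\rho(n)\big).$$

By the Borel–Cantelli lemma, this holds almost surely at $n_j=\lceil\theta^j\rceil$ for all large $j$. If $n_{j-1}<n\le n_j$, then $n_j\le\theta n\le2n$. In that case $\ell(n_j)\le\sqrt2\,\ell(n)$, so $L(n_j)\le2L(n)$ and $\rho(n_j)\le2\rho(n)$. As $6\sqrt2\le9$ and $\gamma(y)=o(\sqrt y)$, we get
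$$\limsup_{n\to\infty}\frac{|Z_n-\mathbb EZ_n|-9K\sqrt n\,\rho(n)}{\sqrt{2n\log\log n}}\le\theta\sigma\quad\text{a.s.}$$
It remains to let $\theta\downarrow1$ along a sequence. □

**Proof of Theorem 2.3.** – *Step 1: a finite class for one scale.* Fix a large integer $n$. In Steps 1 to 3, $\ell$ and $L$ without an argument stand for $\ell(n)$ and $L(n)$. Put
$$t=t(n)=m^{-1}(L),\qquad p=p(n)=m(t)/t .$$
Since $L\le\ell\le m(n)$, we have $t\le n$. Thus
$$m(n)/n\le p\le1,\qquad\sqrt{pL}=\ell(t)=\rho(n).\tag{10}$$
As $n\to\infty$, we have $t\to\infty$, $p\to0$ and $\rho(n)\to\infty$. Define
$$N=\lfloor\sqrt\ell\rfloor,\qquad d=\Big\lfloor\frac n{2N}\Big\rfloor,\qquad k_j=n-jd,\qquad a_j=\frac\ell{\sqrt{k_j}}\qquad(1\le j\le N).$$
Then $N\le n^{1/4}$, $\log(2N)\le L$, $n/2\le k_j\le n$ and $a_j\le\sqrt2\,m(n)/n$.

An observation consists of independent variables $U,\xi,\eta,\varepsilon_1,\dots,\varepsilon_N$. Here $U$ is uniform on $\{1,\dots,n^3\}$, $\xi$ is Bernoulli with parameter $p$, and the others are uniform signs. Let $\mathcal G_n$ be the finite symmetric set of functions
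$$a_j\,\eta\,\chi(U)\pm\xi\varepsilon_j,$$
where $1\le j\le N$ and $\chi:\{1,\dots,n^3\}\to\{-1,0,1\}$ is nonzero at no more than $k_j$ points. These functions are centered, are bounded by $3$, and have variance at most $3p$. We rescale them at the end of the proof.

For i.i.d. observations indexed by $i$, put
$$Y_k(u)=\sum_{i\le k}\eta_i\mathbf 1_{\{U_i=u\}},\qquad B_{k,j}=\sum_{i\le k}\xi_i\varepsilon_{i,j},\qquad\nu_k=\sum_{i\le k}\xi_i .$$
Let $R_{k,j}$ be the sum of the $k_j$ largest of the numbers $|Y_k(u)|$. The supremum over $\mathcal G_n$ at time $k$ is
$$Z_k^{(n)}=\max_{j\le N}\big(a_jR_{k,j}+|B_{k,j}|\big).$$

*Step 2: the mean at all times.* Let $\omega(u,k)=\min\big(k\,m(u)/u,\ \sqrt k\,\ell(u)\big)$. We claim that
$$\mathbb EZ_k^{(n)}\le\sqrt2\,\big(\omega(n,k)+\omega(t,k)\big)\qquad\text{for all }k\ge1.\tag{11}$$
Indeed $R_{k,j}\le\min(k,\sqrt{k_j}\,\|Y_k\|_2)$ and $\mathbb E\|Y_k\|_2^2=k$. This gives $\mathbb E\max_ja_jR_{k,j}\le\sqrt2\,\omega(n,k)$.

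Given the $\xi_i$, each $B_{k,j}$ is a sum of $\nu_k$ independent signs. The conditional mean of $\max_j|B_{k,j}|$ is therefore at most $\min(\nu_k,\sqrt{2\nu_k\log(2N)})$. By Jensen's inequality and (10),
$$\mathbb E\max_j|B_{k,j}|\le\min\big(pk,\sqrt{2pkL}\big)\le\sqrt2\,\omega(t,k).\tag{12}$$
This proves (11).

*Step 3: the times $k_j$.* We show that, for all large $n$,
$$\mathbb P\big[Z_{k_j}^{(n)}\le\ell\sqrt{k_j}+2\sqrt n\,\big]\ge\tfrac23\qquad\text{for every }j\le N,\tag{13}$$
and that
$$\mathbb P\Big[\max_{j\le N}\big(Z_{k_j}^{(n)}-\ell\sqrt{k_j}\big)\ge\tfrac14\sqrt n\,\rho(n)\Big]\longrightarrow1\qquad(n\to\infty).\tag{14}$$

Let $\Omega_n$ be the event that $U_1,\dots,U_n$ are distinct. It has probability at least $1-1/n$. On $\Omega_n$ we have $R_{k,j}=\min(k,k_j)$ for $k\le n$. Hence $a_jR_{k_j,j}=\ell\sqrt{k_j}$, while for $h\ne j$
$$a_hR_{k_j,h}=\ell\sqrt{k_j}\,\sqrt{\frac{\min(k_j,k_h)}{\max(k_j,k_h)}}\le\ell\sqrt{k_j}\,\sqrt{1-\frac dn}\le\ell\sqrt{k_j}-\delta_n .$$
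Here $\delta_n=\ell\sqrt{n/2}\cdot d/(2n)\sim\sqrt{n\ell/32}$.

By (12), $\mathbb E\max_h|B_{k_j,h}|\le\sqrt{2nL}=o(\delta_n)$. So Markov's inequality gives $Z_{k_j}^{(n)}=\ell\sqrt{k_j}+|B_{k_j,j}|$ with probability $1-o(1)$, uniformly in $j$. By Chebyshev's inequality, $|B_{k_j,j}|\le2\sqrt n$ with probability at least $3/4$. This proves (13).

For (14), note that $Z_{k_j}^{(n)}-\ell\sqrt{k_j}\ge|B_{k_j,j}|$ for all $j$ on $\Omega_n$. We have $np\ge m(n)\ge\ell^2\to\infty$. By Chebyshev's inequality, $\min_j\nu_{k_j}=\nu_{k_N}\ge np/4$ with probability tending to one. Condition on a sequence $(\xi_i)$ with this property.

The variables $B_{k_j,j}$, $j\le N$, are then independent. Let $G$ be standard normal. By the Berry–Esseen theorem, each event $\{|B_{k_j,j}|\ge\frac12\sqrt{L\nu_{k_j}}\}$ has conditional probability at least
$$\mathbb P\big[|G|\ge\sqrt L/2\big]-O(1/\ell)=\ell^{-1/8+o(1)}.$$
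Since $N\sim\ell^{1/2}$, at least one of these events occurs with conditional probability tending to one, uniformly in the conditioning. Finally, $\frac12\sqrt{L\nu_{k_j}}\ge\frac14\sqrt{npL}=\frac14\sqrt n\,\rho(n)$. This proves (14).

*Step 4: combining the scales.* Write $t_s=t(n_s)$ and $p_s=p(n_s)$. We choose $n_1<n_2<\cdots$ in $I$ recursively, each large enough that:

- $3p_s\le\sigma_0^2$, and (13) holds at $n_s$;
- the probability in (14) at $n_s$ is at least $1-2^{-s}$;
- the scales are separated, in the sense that
$$\ell(t_{s+1})\ge40\,\ell(n_s),\qquad p_{s+1}\le\frac{m(n_s)}{40\,n_s}.\tag{15}$$

Let $J=\{n_s:s\ge1\}$. Let $P$ be the product over $s$ of the laws from Step 1, and let $\mathcal G=\bigcup_s\mathcal G_{n_s}$, each set acting on its own coordinate. The supremum over $\mathcal G$ is $Z_k^*=\sup_sZ_k^{(n_s)}$, and all its terms are nonnegative.

Let $(u_s)$ be either $(n_s)$ or $(t_s)$. By (15) and $t_s\le n_s$, at each step $\ell(u_s)$ increases and $m(u_s)/u_s$ decreases by a factor of at least $40$. Summing two geometric series,
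$$\sum_s\omega(u_s,k)\le\sqrt k\sum_{u_s\le k}\ell(u_s)+k\sum_{u_s>k}\frac{m(u_s)}{u_s}\le4m(k).$$
With (11), this gives $\mathbb EZ_k^*\le8\sqrt2\,m(k)\le12\,m(k)$ for all $k$.

Now let $k$ be one of the times $k_j$ of the scale $n=n_s$. By (11) and (15), and since $k\,m(n)/n\le\sqrt k\,\ell(n)$,
$$\sum_{s'\ne s}\mathbb EZ_k^{(n_{s'})}\le2\sqrt2\,\Big(\sqrt k\sum_{s'<s}\ell(n_{s'})+k\sum_{s'>s}p_{s'}\Big)\le\frac{4\sqrt2}{39}\,\ell(n)\sqrt k\le\frac16\,\ell(n)\sqrt k .$$
Markov's inequality and (13) then give
$$\mathbb P\big[Z_k^*\le\ell(n)\sqrt k+2\sqrt n\,\big]\ge\tfrac12 .$$
Changing one observation changes $Z_k^*$ by at most $6$, so $\operatorname{Var}Z_k^*\le9k$ by the Efron–Stein inequality. A mean and a median differ by at most one standard deviation. Therefore
$$\mathbb EZ_k^*\le\ell(n)\sqrt k+5\sqrt n .$$
By (14) and the Borel–Cantelli lemma, almost surely, for all large $n\in J$,
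$$\max_{n/2\le k\le n}(Z_k^*-\mathbb EZ_k^*)\ge\tfrac14\sqrt n\,\rho(n)-5\sqrt n\ge\tfrac15\sqrt n\,\rho(n).$$
The class $\mathcal F=\mathcal G/12$ has the required properties.

Finally, each $\mathcal G_{n_s}$ is finite, and its members are bounded in modulus by $\sqrt2\,p_s+\xi^{(s)}$, where $\xi^{(s)}$ is the Bernoulli variable of scale $s$. As $\sum_sp_s<\infty$, this bound tends to zero almost surely. So $(f(X_1))_{f\in\mathcal F}$ is a bounded random vector in $c_0$. Reversing all the signs shows that it is symmetric, and $Z_n$ is the norm of the sum of $n$ independent copies. □

**Proof of Corollary 2.4.** – If $\mathbb EZ_n=O(m(n))$, dividing the class by a constant gives $\mathbb EZ_n\le m(n)$ for all $n$. So Theorem 2.2 applies, with $9K$ replaced by a constant depending on the class. Also, $\sqrt k\,\rho(k)$ is nondecreasing, so the class of Theorem 2.3 satisfies
$$\limsup_{k\to\infty}\frac{Z_k-\mathbb EZ_k}{\sqrt k\,\rho(k)}\ge\frac1{60}\quad\text{a.s.}\tag{16}$$

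(a) For $m(t)=t^\alpha$ we have $\rho(n)=\big(1+(\alpha-\frac12)\log n\big)^{1-1/(2\alpha)}$. Apply Theorem 2.2 and (16).

(b) Both conditions are sufficient by Theorem 2.2. Suppose that $\rho(n)\ge c\sqrt{\log\log n}$ on an infinite set $I$, with $c>0$. Then Theorem 2.3 with $\sigma_0<c/(60\sqrt2)$ gives a class violating (2). If $\rho(n)/\sqrt{\log\log n}$ is unbounded, choose $I$ along which it tends to infinity. The resulting class has an infinite upper limit.

(c) Given numbers $e_k\in[0,1]$ tending to zero, put
$$m(t)=t\,\max\Big(t^{-1/4},\ \sup_ke_k\min\big(1,\sqrt{k/t}\,\big)\Big).$$
This is a profile with $m(k)\ge ke_k$ and $\frac14\log n\le L(n)\le1+\frac12\log n$. By (10), $\rho(n)^2=p(n)L(n)$ with $e_n\le p(n)\to0$. Hence
$$\tfrac14\,e_n\log n\le\rho(n)^2=o(\log n).$$
The first assertion follows from Theorem 2.2 with $e_k=\mathbb EZ_k/k$. The second follows from (16) with $e_k=\min(1,\epsilon_k)$. □

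**The two families of examples in Section 2.** – In both families $t\ell'(t)/\ell(t)\to0$, so they define profiles after a change on a bounded interval. Since $L\le m^{-1}(L)\le L^2$, we always have
$$\ell(L(n))\le\rho(n)\le\ell(L(n)^2).$$
Fix $j$ and put $A_c(t)=\exp_j((\log_jt)^c)$ for $c>0$. For large $t$ we have $A_c(A_{c'}(t))=A_{cc'}(t)$ and
$$\log A_2(t)\le A_2(\log t),\qquad\log A_{1/2}(t)\ge A_{1/2}(\log t),\qquad 3t\le A_2(t),\qquad\log t\le A_c(t)\le e^{t/4}.$$

If $\ell=A_2\circ\log$, then for large $n$ we have $\log(L(n)^2)\le3A_2(\log_3n)\le A_4(\log_3n)$. Thus
$$\rho(n)\le A_8(\log_3n)\le(\log\log n)^{1/4}.$$
If $\ell=A_{1/2}$, then for large $n$ we have $L(n)\ge A_{1/2}(\log n)$. Thus
$$\rho(n)\ge A_{1/4}(\log n)\ge\log\log n.$$
Both claims now follow from Corollary 2.4(b). □
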